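\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\nb}{\bar{n}}

\begin{document}

\title{Randomized Detection of Colluding Adversaries and Resilient Average Consensus at Optimal Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how a multi-agent network can identify the agents that depart from a prescribed algorithm, such as averaging, and undo their influence. Existing two-hop detection schemes handle colluding neighbors only in locally dense graphs. We show that local density is unnecessary in synchronous broadcast networks with at most $f$ malicious agents in total. In every undirected $(2f+1)$-connected graph, agents that know the topology within two hops can agree, with high probability, on the exact average of their announced finite-precision values. They can also agree on the exact set of agents that violated any deterministic algorithm in which agents announce their inputs and repeat what they receive. Our algorithms are randomized and use no cryptography or trusted agent. Their message length is logarithmic in a known bound on the network size and in the other problem parameters. Their running time is polynomial in this length, in $f$, and in a known bound on the length of $2f+1$ disjoint paths. Detection followed by rollback then turns malicious behavior into announced withdrawal, with a relative overhead that vanishes over long executions. The connectivity condition is necessary for every incomplete graph. The round bounds extend to directed networks whose topology is known.
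\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{verage} consensus is a basic component of distributed estimation, optimization, and resource allocation. Its appeal is that agents obtain a global quantity without collecting the individual values \cite{kempe}. However, a single adversarial agent can move the result arbitrarily. The resilient average consensus (RAC) problem asks for the exact average in spite of such agents. We consider \emph{malicious} agents, which act arbitrarily but whose messages are heard identically by all their neighbors.

Algorithms that discard extreme values reach agreement but lose the average \cite{leblanc}. The exact methods fall into two groups. In the first, each agent retrieves all $n$ initial values. Linear iterations achieve this against $f$ malicious agents in every $(2f+1)$-connected graph, and also allow misbehaving agents to be identified \cite{sundaram,pasqualetti}. They require knowledge of the whole network and a search over candidate sets of adversaries. Certified flooding avoids these requirements under a stronger graph condition \cite{dibaji}.

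In the second group, agents run an ordinary averaging algorithm, monitor their neighbors, and compensate for those found to misbehave \cite{zheng,hadjicostis,source}. Only local data are stored. The difficulty is collusion: if an adversary misquotes an adjacent adversary, possibly no normal agent hears both the quotation and the original. Yuan and Ishii \cite{source}, building on \cite{yuan21}, overcome this by majority voting. Their fully distributed algorithm requires $2f+1$ two-hop paths between any two agents at distance two. This excludes all incomplete graphs without short cycles, and even the hypercube.

This leaves open whether detection and recovery inherently need such density, or can be carried out at low cost at the smallest connectivity that permits them at all. We prove the latter for undirected networks with at most $f$ malicious agents in total. Table~\ref{tab} places the result among the earlier ones.

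\begin{table*}[t]
\centering
\caption{Exact Resilient Averaging Methods}\label{tab}
\begin{tabular}{lllll}
\toprule
 & This paper & \cite{source} (fully distributed) & \cite{sundaram} & \cite{dibaji}\\
\midrule
Graph condition & $(2f+1)$-connected & $2f+1$ two-hop paths & $(2f+1)$-connected & Strongly robust\\
Adversaries & $f$ in total & $f$ per neighborhood & $f$ in total & $f$ per neighborhood\\
Known topology & Two hops (undirected case) & Two hops & Whole graph & One hop\\
Collects all values & No & No & Yes & Yes\\
Randomized execution & Yes & No & No & No\\
\bottomrule
\end{tabular}
\end{table*}

To state our contributions, let the graph be undirected and $(2f+1)$-connected. The agents know their two-hop neighborhoods, a bound on $n$, and a bound $\Lambda$ on the length of $2f+1$ disjoint paths. In each round, they broadcast one element of a field whose size $q$ is polynomial in the problem parameters. The following hold with high probability.
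\begin{enumerate}
\item The normal agents compute the exact average of the announced integer values in $O(f^8\Lambda^4\log^2q)$ rounds (Theorem~\ref{thm:sum} and Corollary~\ref{cor:avg}).
\item In $O(f^{10}\Lambda^4\log^2q)$ rounds, they agree on exactly which agents violated a given checkable algorithm, even if a violation concerns one symbol passed between two colluding agents (Theorem~\ref{thm:detect}). Every deterministic algorithm becomes checkable when agents announce their inputs and exchange information sets as in \cite{source}.
\item Any checkable algorithm that can continue after withdrawals can be executed so that each malicious agent, having chosen its input, either obeys or is withdrawn. The running time grows by a factor that tends to one over long executions (Theorem~\ref{thm:recover}).
\end{enumerate}
The first two bounds depend on the network size only through $\Lambda$ and $\log q$, and not on degrees or mixing times. To our knowledge, no bound polynomial in $f$, $\Lambda$, and $\log n$ was known for either task at this connectivity, even with a known topology. The exponents are not optimized, and the gain is asymptotic.

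The main new step is a summation algorithm. The agents build a linear code for the unknown network while under attack. The code may be corrupted, but one random test certifies it modulo the subspace in which the adversaries can act. Moreover, every failed test can be traced to a malicious agent.

Section~II gives the model, and Section~III develops a communication primitive. Section~IV treats averaging. Section~V treats detection and recovery, the necessity of the graph condition, and directed networks. Section~VI gives an example, and Section~VII closes with open problems.

\section{Preliminaries and Problem Setting}

\subsection{Graph Notions}

Except in Section~\ref{sec:dir}, the graph $\G=(\V,\mathcal{E})$ is undirected, with $\V=\{1,\dots,n\}$. Let $\N_i$ be the set of neighbors of node $i$, and let $\Nb_i=\N_i\cup\{i\}$. Fix an integer $f\ge1$. The graph is $(2f+1)$-connected if $n\ge2f+2$ and the deletion of at most $2f$ nodes always leaves it connected.

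\begin{definition}\label{def:path}
An integer $\Lambda$ is a \emph{path bound} if, for all $i,v\in\V$, there are $2f+1$ node-disjoint paths from $\Nb_i$ to $\Nb_v$ with at most $\Lambda$ nodes each. Single-node paths are allowed.
\end{definition}

By Menger's theorem, $n$ is a path bound of every $(2f+1)$-connected graph. If any two distinct nodes are joined by $2f+1$ internally disjoint paths of at most $\Lambda$ hops, then $\Lambda$ is a path bound. Indeed, we can delete the endpoints of these paths, replacing a one-hop path by one of its endpoints. For $i=v$, we take single neighbors of $i$.

\subsection{Communication and Threat Model}

Communication is synchronous. In each round, every node broadcasts one element of the prime field $\F$ to its neighbors, who know the sender. Silence is read as $0$. The nodes are divided into the normal set $\N$ and the malicious set $\A$.

\begin{assumption}\label{as:know}
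Each normal node $i$ knows $\N_j$ for all $j\in\Nb_i$. All nodes know $f$, $q$, a bound $\nb\ge n$, and a path bound $\Lambda\le\nb$.
\end{assumption}

\begin{assumption}\label{as:adv}
The set $\A$ is fixed and unknown, and $|\A|\le f$. Malicious nodes collude and have unlimited computing power. They see all states and messages, including those of the current round, but cannot predict random choices not yet made. In each round, each of them sends the same element to all its neighbors.
\end{assumption}

This is the $f$-total malicious model. Throughout, $\delta\in(0,1)$ is the allowed error probability, and $c$ is a sufficiently large absolute constant that may differ between statements.

\begin{definition}
A value is \emph{public at $i$} if all normal nodes in $\Nb_i$ know it.
\end{definition}

Whether or not $i$ is normal, its past broadcasts and the set $\N_i$ are public at $i$. So is any agreed function of these and of data known to all normal nodes.

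\subsection{Checks and Information Sets}

A \emph{check} of node $j$, indexed by $p$, is an equation
\begin{equation}\label{eq:check}
\sum_{v\in\Nb_j}b_{jpv}=0
\end{equation}
over $\F$ in which each term $b_{jpv}$ is public at $v$. In general, no normal node knows all the terms of a malicious node's check.

Consider a deterministic algorithm in which each node first broadcasts its input and then performs iterations of $M$ rounds each. A node \emph{follows} the algorithm if its broadcasts are those prescribed by its announced input and the earlier broadcasts of its neighbors.

\begin{definition}
Such an algorithm is \emph{checkable} if each node has $P$ checks per iteration, and it has followed the algorithm up to a given iteration exactly when all its checks up to that iteration hold.
\end{definition}

\begin{example}\label{ex:info}
Take any deterministic algorithm whose messages consist of $M_0$ elements, in a graph with known degree bound $\Delta$. As in the information sets of \cite{source}, let each node send, together with its new message, copies of the previous messages of its neighbors. The equality of a copied element and its original is a check with two terms. One more check has a single term, namely the bit indicating that the broadcast of $j$ is inconsistent with its announced input and its copies so far. This bit is public at $j$. The algorithm is thus checkable with $M=(\Delta+1)M_0$ and $P=\nb M_0+1$, where the checks are indexed by the node being copied and unused ones read $0=0$.
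\end{example}

\begin{example}\label{ex:sum}
No copies are needed if each broadcast is itself a sum of terms public at the neighbors. An instance is $y_j[k+1]=\sum_{v\in\Nb_j}\lfloor y_v[k]/|\Nb_v|\rfloor$, with $q$ large enough to avoid overflow. Fixed-point versions of push-sum and of the PageRank iteration have this form.
\end{example}

\subsection{Problem Statement}

In the \emph{summation problem}, a value $a_i\in\F$ is public at each $i\in\V$, and all normal nodes must output $\sum_{i\in\V}a_i$. It is essential that the values of the malicious nodes be counted correctly as well.

In the \emph{detection problem}, each node has $P$ checks whose terms are already fixed, and the checks of the normal nodes hold. All normal nodes must output the set of nodes with a violated check.

\section{Reading Public Values}

This section shows how a single public value can be made known everywhere. We use random linear network coding \cite{ho} and the known principle that a broadcasting adversary adds only one dimension per transmitted vector \cite{kk,wang}. Set
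\begin{equation}
T=(f+1)\Lambda,\qquad D=fT+1.
\end{equation}

In a \emph{flood}, some nodes are sources, and a set $\B\subseteq\A$ known to all normal nodes is ignored. In step $t=1,\dots,T$, each node $j$ broadcasts a vector $h(j,t)\in\F^D$. A source chooses it uniformly at random. Any other node selects, among the vectors $h(v,t-1)$ with $v\in\Nb_j\setminus\B$, a basis of their span. It then sends a uniformly random linear combination of this basis. Here $h(v,0)=0$, and the random choices of step $t$ are made after step $t-1$ has ended.

\begin{lemma}\label{lem:flood}
(a) If no normal node is a source, all the broadcast vectors together span fewer than $D$ dimensions.

(b) Suppose that all normal nodes of some $\Nb_i$ are sources. With probability at least $1-\nb D\Lambda/q$, for every $v\in\V$ the vectors $h(j,t)$ with $j\in\Nb_v\cap\N$ and $t\le T$ span $\F^D$.
\end{lemma}

\begin{proof}
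(a) By induction on $t$, all vectors lie in the span of the at most $fT$ vectors sent by malicious nodes.

(b) Fix $v$. At least $f+1$ of the paths in Definition~\ref{def:path} consist of normal nodes. For each such path $(j_1,j_2,\dots)$ and each delay $s\in\{0,\dots,T-\Lambda\}$, consider a token that visits the pairs $(j_1,s+1),(j_2,s+2),\dots$. Different tokens visit disjoint sets of pairs. There are at least $(f+1)(f\Lambda+1)\ge D$ tokens, and we keep $D$ of them.

Reveal the vectors at the visited pairs one by one in order of time. Each token that has started holds the vector at its latest revealed pair. Suppose that the held vectors are linearly independent and that $h(j,t)$ is revealed next. Condition on all earlier steps and on the vectors already revealed. Then $h(j,t)$ is uniform on $\F^D$ if its token is just starting. Otherwise it is uniform on a subspace containing the token's previous vector. In neither case is this space contained in the span of the other held vectors. Hence independence is lost with probability at most $1/q$.

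There are at most $D\Lambda$ visited pairs, and every token ends at a normal node of $\Nb_v$. A union bound over these pairs and over $v$ completes the proof.
\end{proof}

We say that a flood \emph{fails} if the hypothesis of (b) holds but its conclusion does not.

To \emph{read} a bit that is public at $i$, the nodes run a flood with $\B=\emptyset$ in which the nodes of $\Nb_i$ are sources if the bit is $1$. There are no other sources. Node $v$ outputs $1$ if the vectors sent by $\Nb_v$ span $\F^D$. Unless the flood fails, every normal node obtains the bit. If no node has index $i$, all obtain $0$. Reading a field element takes
\begin{equation}\label{eq:rho}
\rho=TD\lceil\log_2q\rceil=O(f^3\Lambda^2\log q)
\end{equation}
rounds. A node \emph{announces} a value to the network by broadcasting it, after which it is read. Even if that node is malicious, all normal nodes obtain the same value.

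\section{Resilient Average Consensus}

\subsection{Overview of the Algorithm}

Reading the values $a_i$ one at a time would take $n\rho$ rounds, so they must be added inside the network. The nodes $1,\dots,2f+1$ take turns as \emph{leader}. Each leader directs a session of fixed length by announcing instructions, and announces a result at the end. The output is the majority of these results. A session is cut off when its time is over, and its variables are discarded. It therefore suffices to analyze the session of a normal leader $\ell$.

The leader keeps a set $\B\subseteq\A$, initially empty, and makes repeated \emph{attempts}. An attempt starts with a flood from $\Nb_\ell$. The coefficients of this flood are then used in the reverse direction to carry scalars to the leader. Each attempt yields either the sum or a new member of $\B$.

\subsection{Algorithm Design}

A \emph{slot} is a pair $\sigma=(j,t)$ with \emph{owner} $j\in\V\setminus\B$ and \emph{level} $t\in\{1,\dots,T+1\}$. We call $j^*=(j,T+1)$ a \emph{top slot}. We call $(j,t)$ a \emph{source slot} if $j\in\Nb_\ell$ and $t\le T$. Let $\Ps$ be the set of slots of level at most $T$ with a normal owner. Let $e_\sigma$ be the function on slots that equals $1$ at $\sigma$ and $0$ elsewhere.

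Each slot $\sigma=(j,t)$ will have a \emph{label} $h(\sigma)\in\F^D$ and a \emph{list}, both public at $j$. The list contains at most $D$ slots $\tau$ of lower level with owners in $\Nb_j$, each with a weight $w_\sigma(\tau)\in\F$. All other weights are zero. Source slots have empty lists. By Assumption~\ref{as:know}, the neighbors of $j$ can recognize a list of the wrong form, and they treat it as empty. If $\sigma$ is not a source slot and its owner is normal, we will have
\begin{equation}\label{eq:label}
h(\sigma)=\sum_\tau w_\sigma(\tau)h(\tau).
\end{equation}

An \emph{injection} is an $\F$-valued function $u$ on the slots such that each $u(\sigma)$ is public at the owner of $\sigma$. A \emph{run} of $u$ produces \emph{masses} $m$ as follows. On top slots, $m=u$. These masses are computed by the neighbors and are not transmitted. Then, for $t=T,\dots,1$, the owner of each slot $\tau$ of level $t$ broadcasts
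\begin{equation}\label{eq:mass}
m(\tau)=u(\tau)+\sum_\sigma w_\sigma(\tau)m(\sigma).
\end{equation}
For a malicious owner, $m(\tau)$ denotes whatever it broadcasts, so \eqref{eq:mass} is guaranteed only on $\Ps$. A run takes $T$ rounds. The leader hears all source slots and computes the \emph{output}
\begin{equation}
y(m)=\sum_{\sigma\text{ source}}m(\sigma)h(\sigma)\in\F^D.
\end{equation}
Without attacks, \eqref{eq:label} and \eqref{eq:mass} give $y(m)=\sum_\sigma u(\sigma)h(\sigma)$. If all top slots have the same label, a run thus adds their values.

\medskip
\noindent\textbf{Algorithm 1} (One attempt of leader $\ell$)
\begin{enumerate}
\item \emph{Labels.} The leader announces $\B$. The nodes run a flood with sources $\Nb_\ell$, ignoring $\B$. The vectors sent are the labels of levels $1,\dots,T$. Nodes other than the sources also broadcast, as lists, the combinations that they used.
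\item \emph{Top slots.} The leader draws $g\in\F^D$ uniformly among the vectors with last coordinate $1$ and announces it. Every top slot receives the label $g$. Each node broadcasts a list for its top slot satisfying \eqref{eq:label}. This is possible unless the flood failed.
\item \emph{Test.} The leader draws $z\in\F$ uniformly and announces it. The nodes run
\begin{equation}\label{eq:test}
u^0=e_{\ell^*}+\sum_{(i,j)}z^{\nb i+j}\,(e_{i^*}-e_{j^*}),
\end{equation}
where the sum is over the edges of $\G-\B$ with $i<j$. The leader rejects unless the output is $g$.
\item \emph{Sum.} The nodes run $u^1=\sum_{i\notin\B}a_ie_{i^*}$. If the output is $Sg$ for some $S\in\F$, the leader accepts $S$. Otherwise it rejects.
\end{enumerate}

The value $u^0(i^*)$ is public at $i$ because $\N_i$ is. The exponents in \eqref{eq:test} are distinct and lie in $\{1,\dots,\nb^2\}$.

\subsection{Correctness of an Accepted Sum}

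Malicious nodes may violate both \eqref{eq:label} and \eqref{eq:mass}, and they know which run is the test. Nevertheless, they are unlikely to make the leader accept a wrong value.

\begin{lemma}\label{lem:sound}
Consider an attempt with a normal leader and $\B\subseteq\A$. The probability that no flood fails and that a value $S\ne\sum_{i\notin\B}a_i$ is accepted is at most $(\nb^2+1)/q$.
\end{lemma}

\begin{proof}
Define vectors $\eta(\sigma)$ in order of increasing level by
\[
\eta(\sigma)=
\begin{cases}
h(\sigma), & \sigma\text{ a source slot},\\
\sum_{\tau\in\Ps}w_\sigma(\tau)\eta(\tau), & \text{otherwise}.
\end{cases}
\]
Thus $\eta(\sigma)$ is the effect on the output of a unit mass at $\sigma$ through normal nodes only. Let $Q$ be the span of the $\eta(\sigma)$ over the slots of level at most $T$ with a malicious owner. Then $\dim Q\le fT<D$. The space $Q$ is fixed before $g$ is drawn, and all $\eta(i^*)$ are fixed before $z$ is drawn.

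Consider a run of an injection $u$ supported on the top slots. By the definition of $\eta$ and by \eqref{eq:mass} on $\Ps$,
\begin{align*}
\sum_\sigma m(\sigma)\eta(\sigma)
&=y(m)+\sum_{\tau\in\Ps}\eta(\tau)\sum_\sigma w_\sigma(\tau)m(\sigma)\\
&=y(m)+\sum_{\tau\in\Ps}m(\tau)\eta(\tau).
\end{align*}
Hence $y(m)=\sum_{\sigma\notin\Ps}m(\sigma)\eta(\sigma)$. Whatever the malicious nodes send, it follows that
\begin{equation}\label{eq:mod}
y(m)\equiv\sum_{i\notin\B}u(i^*)\,\eta(i^*)\pmod Q.
\end{equation}

If the test is passed, \eqref{eq:mod} gives
\[
\eta(\ell^*)-g+\sum_{(i,j)}z^{\nb i+j}\big(\eta(i^*)-\eta(j^*)\big)\equiv0\pmod Q.
\]
This is a polynomial equation in $z$ of degree at most $\nb^2$ with coefficients in $\F^D/Q$. If some coefficient is nonzero, it holds with probability at most $\nb^2/q$. If all coefficients vanish, then $\eta(i^*)\equiv g$ for every $i\notin\B$, because $\G-\B$ is connected. In that case, \eqref{eq:mod} shows that an accepted $S$ satisfies
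\[
\Big(S-\sum_{i\notin\B}a_i\Big)g\in Q.
\]
So $S$ is correct unless $g\in Q$. The affine hyperplane from which $g$ is drawn spans $\F^D$ and is therefore not contained in $Q$. Thus $g\in Q$ has probability at most $1/q$.
\end{proof}

\subsection{Locating a Malicious Node}

We next show that every rejection exposes an adversary. In this subsection, the leader is normal and no flood fails.

\begin{definition}
A function $\mu$ on the slots is a \emph{discrepancy} if
\begin{enumerate}
\item[(i)] each $\mu(\sigma)$ is public at the owner of $\sigma$;
\item[(ii)] $\mu=0$ on the top slots;
\item[(iii)] $\mu(\tau)=\sum_\sigma w_\sigma(\tau)\mu(\sigma)$ for all $\tau\in\Ps$;
\item[(iv)] $y(\mu)\ne0$.
\end{enumerate}
\end{definition}

Our discrepancies will be linear combinations of the masses of at most $D+1$ earlier runs and at most one function $e_\sigma$. The leader announces the combination, which ensures (i).

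\begin{lemma}\label{lem:trace}
Given a discrepancy, the leader finds a node of $\A\setminus\B$ in $O(T\rho)$ rounds.
\end{lemma}

\begin{proof}
By (i) and (iv), the leader knows a source slot $\tau$ with $\mu(\tau)\ne0$. It asks the owner of $\tau$ to announce a slot $\sigma$ with $w_\sigma(\tau)\mu(\sigma)\ne0$. Whether the answer has this property is public at the owner of $\sigma$, and the leader reads it. If the answer is valid, the leader repeats the procedure with $\sigma$ in place of $\tau$. Otherwise it accuses the owner of $\tau$.

We always have $\mu(\tau)\ne0$, so $\tau$ is never a top slot by (ii). If its owner is normal, a valid answer exists by (iii), and the owner knows it. Hence only a malicious node can be accused. Each valid answer increases the level, so an accusation occurs within $T$ questions.
\end{proof}

\begin{lemma}\label{lem:locate}
After a rejection, the leader finds a node of $\A\setminus\B$ in $O((TD+\log\nb)\rho)$ rounds.
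\end{lemma}

\begin{proof}
Suppose that an injection $u$ has been run with masses $m$, and that $u=\sum_p\alpha_pu_p$ with zero, one, or two terms. The leader can \emph{split} this run by ordering runs of the $u_p$, with masses $m_p$. The function $m-\sum_p\alpha_pm_p$ satisfies (i)--(iii). Either it is a discrepancy, and Lemma~\ref{lem:trace} finishes the proof, or
\begin{equation}\label{eq:add}
y(m)=\sum_p\alpha_py(m_p).
\end{equation}
We may therefore assume \eqref{eq:add} for all splits below. In particular, a run of the zero injection has output zero.

\emph{Stage 1: Finding a run of some $e_{i^*}$ with output different from $g$.}
Suppose that the rejection occurred in Step 4, so that the output lies outside the line $\F g$. Split the injection by halving the index range $\{1,\dots,\nb\}$. By \eqref{eq:add}, one half again has its output outside this line. After $O(\log\nb)$ splits, one index $i$ remains. The leader reads whether $i\in\V\setminus\B$ and, if so, the value $a_i$. The remaining injection cannot be zero, so it is $a_ie_{i^*}$. One more split gives a run of $e_{i^*}$ with output outside $\F g$.

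Suppose instead that the rejection occurred in Step 3. Split \eqref{eq:test} into $e_{\ell^*}$ and the sum over edges. Either the first output differs from $g$, as desired, or the second is nonzero. In the latter case, repeatedly halve the range of exponents, keeping a half with nonzero output. When one exponent $\nb i+j$ remains, the leader reads at $i$ whether it occurs in \eqref{eq:test}. It must, since the injection is not zero. A last split gives runs of $e_{i^*}$ and $e_{j^*}$ with different outputs, and one of these is not $g$.

\emph{Stage 2: Descending through the lists.}
Fix a coordinate $\nu$ in which the output just found differs from $g=h(i^*)$. The leader maintains a slot $\sigma$ and a run of $e_\sigma$, with masses $m_\sigma$, such that
\begin{equation}\label{eq:wrong}
y_\nu(m_\sigma)\ne h_\nu(\sigma).
\end{equation}
Initially $\sigma=i^*$. The leader reads the list of $\sigma$ and the value $h_\nu(\tau)$ for each $\tau$ in it. If $\sigma$ is not a source slot and coordinate $\nu$ of \eqref{eq:label} is false, the owner of $\sigma$ is malicious, and we are done. Otherwise the leader orders a run of $e_\tau$, with masses $m_\tau$, for each $\tau$ in the list. If some $\tau$ satisfies \eqref{eq:wrong}, it replaces $\sigma$. This lowers the level and can happen at most $T$ times.

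If no $\tau$ satisfies \eqref{eq:wrong}, consider
\[
\mu=m_\sigma-e_\sigma-\sum_\tau w_\sigma(\tau)m_\tau .
\]
Property (ii) holds because no listed slot is a top slot. For $\pi\in\Ps$, equation \eqref{eq:mass} for these runs gives
\begin{align*}
\mu(\pi)&=\sum_{\pi'}w_{\pi'}(\pi)\Big[m_\sigma(\pi')-\sum_\tau w_\sigma(\tau)m_\tau(\pi')\Big]-w_\sigma(\pi)\\
&=\sum_{\pi'}w_{\pi'}(\pi)\mu(\pi'),
\end{align*}
which is (iii). If $\sigma$ is a source slot, its list is empty and $y_\nu(e_\sigma)=h_\nu(\sigma)$. If not, then $y(e_\sigma)=0$ and
\[
\sum_\tau w_\sigma(\tau)y_\nu(m_\tau)=\sum_\tau w_\sigma(\tau)h_\nu(\tau)=h_\nu(\sigma).
\]
In both cases, $y_\nu(\mu)=y_\nu(m_\sigma)-h_\nu(\sigma)\ne0$. So $\mu$ is a discrepancy, and Lemma~\ref{lem:trace} applies.

Each run is specified by $O(1)$ field elements and thus costs $O(\rho)$ rounds, including its announcement. Stage 1 uses $O(\log\nb)$ runs and readings, and Stage 2 uses $O(TD)$. Announcing and tracing the discrepancy takes $O((D+T)\rho)$ rounds.
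\end{proof}

\subsection{Main Result on Averaging}

\begin{theorem}\label{thm:sum}
Consider an undirected $(2f+1)$-connected network under Assumptions~\ref{as:know} and~\ref{as:adv}, with $q\ge(\nb/\delta)^c$. With probability at least $1-\delta$, the summation problem is solved in
\[
R=O(f^8\Lambda^4\log^2q)
\]
rounds. Besides its neighbor lists, node $i$ stores $O(|\Nb_i|R)$ field elements.
\end{theorem}

\begin{proof}
Each leader repeats Algorithm~1. After a rejection, it adds the node found by Lemma~\ref{lem:locate} to $\B$. After accepting $S$, it reads $a_i$ for $i\in\B$ and takes $S+\sum_{i\in\B}a_i$ as its result.

Suppose that no flood fails and that no normal leader accepts a wrong value. Then a normal leader always has $\B\subseteq\A$, makes at most $f+1$ attempts, and obtains the correct sum. At least $f+1$ of the $2f+1$ leaders are normal, so the majority is correct at every normal node.

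Algorithm~1 takes $O(D\rho)$ rounds. By Lemma~\ref{lem:locate}, it suffices to allow $O(f(TD+\log\nb)\rho)$ rounds per session. With \eqref{eq:rho} and $TD=O(f^3\Lambda^2)$, this gives the bound on $R$. A node need only keep what it sends and hears in these rounds.

There are at most $R$ floods, and normal leaders make at most $(2f+1)(f+1)$ attempts before the first bad event. Lemmas~\ref{lem:flood} and~\ref{lem:sound} hold conditionally on any preceding history without a bad event. Hence the error probability is at most
\[
\frac{R\,\nb D\Lambda+(2f+1)(f+1)(\nb^2+1)}{q}
\le\frac{\nb^{O(1)}\log^2q}{q},
\]
where we used $f,\Lambda\le\nb$. For large $c$, this is at most $\delta$.
\end{proof}

The local computations are linear algebra on received data. They involve no search over sets of adversaries.

Now let the initial values be integers in $\{1,\dots,X\}$, which covers bounded fixed-point values after shifting and scaling. Each node broadcasts its value $x_i$ once. Let $\V_0\supseteq\N$ be the set of nodes whose broadcast lies in this range.

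\begin{corollary}\label{cor:avg}
In the setting of Theorem~\ref{thm:sum}, let also $q>\nb X$. With probability at least $1-\delta$, all normal nodes obtain $\sum_{i\in\V_0}x_i/|\V_0|$ exactly in $O(R)$ rounds.
\end{corollary}

\begin{proof}
The indicator of $i\in\V_0$ and its product with $x_i$ are public at $i$. Apply Theorem~\ref{thm:sum} to both, with error $\delta/2$ each. Neither sum reaches $q$.
\end{proof}

A node that announces an admissible value and attacks later remains in this average. It gains nothing, since it would produce the same result by behaving properly. In \cite{source}, nodes that violate the averaging iteration are instead removed. The next section provides this kind of removal.

\section{Fully Distributed Detection and Recovery}

\subsection{Detection Algorithm Design}

For $z\in\F$, combine the checks of node $j$ into
\[
\epsilon_j(z)=\sum_{p=1}^Pz^p\sum_{v\in\Nb_j}b_{jpv}.
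\]
Possibly no normal node knows $\epsilon_j(z)$. However, exchanging the order of summation gives, for every $r\ge0$,
\begin{equation}\label{eq:syn}
\sum_{j\in\V}j^r\epsilon_j(z)=\sum_{v\in\V}\Big(\sum_{j\in\Nb_v}j^r\sum_{p=1}^Pz^pb_{jpv}\Big).
\end{equation}
The term in parentheses is public at $v$.

\medskip
\noindent\textbf{Algorithm 2} (Detection). For $\ell=1,\dots,f+1$:
\begin{enumerate}
\item Node $\ell$ draws $z\in\F$ uniformly and announces it.
\item The nodes compute \eqref{eq:syn} for $r=0,\dots,2f-1$ by Theorem~\ref{thm:sum}.
\item Each node finds the vector $(\epsilon_j)$ with at most $f$ nonzero entries that has these $2f$ sums. It marks all $j$ with $\epsilon_j\ne0$.
\end{enumerate}
The output is the set of marked nodes. Step 3 is Reed--Solomon syndrome decoding \cite{massey}.

\begin{theorem}\label{thm:detect}
Consider an undirected $(2f+1)$-connected network under Assumptions~\ref{as:know} and~\ref{as:adv}. Suppose that each node has $P$ checks, that those of the normal nodes hold, and that $q\ge(\nb P/\delta)^c$. With probability at least $1-\delta$, all normal nodes output exactly the set of nodes with a violated check after
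\[
R'=O(f^{10}\Lambda^4\log^2q)
\]
rounds.
\end{theorem}

\begin{proof}
Algorithm~2 uses $f+1$ announcements and $2f(f+1)$ summations, which gives the round bound. For large $c$, they are all correct except with probability $\delta/2$.

For every $z$, the vector $(\epsilon_j(z))$ is supported on the violators, of which there are at most $f$. Two vectors with at most $f$ nonzero entries and the same $2f$ sums are equal. Indeed, their difference has at most $2f$ nonzero entries, and any $2f$ columns of the Vandermonde matrix $(j^r)$ are independent. Thus all normal nodes recover the true vector, and they mark only violators, even if $z$ was chosen by a malicious node.

At least one of the nodes $1,\dots,f+1$ is normal, and it draws $z$ after the checks are fixed. For a violator $j$, the polynomial $\epsilon_j$ is nonzero and has degree at most $P$. The probability that this $z$ is a root for some violator is at most $fP/q\le\delta/2$.
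\end{proof}

Misbehavior during Algorithm~2 itself is tolerated but not reported. The output concerns the given checks only.

\subsection{Recovery for General Algorithms}

Let $\Pi$ be a checkable algorithm. We assume that $\Pi$ specifies how to continue when all nodes are told, between two iterations, that certain nodes have \emph{withdrawn}. Withdrawn nodes are ignored and have no further checks. One rule that is always available is to restart without them.

\begin{theorem}\label{thm:recover}
Consider an undirected $(2f+1)$-connected network under Assumptions~\ref{as:know} and~\ref{as:adv}. Let $\Pi$ be as above, with $K$ iterations of $M$ rounds and $P$ checks per node each, and let $q\ge(\nb PK/\delta)^c$. Once the inputs are broadcast, $\Pi$ can be executed in
\begin{equation}\label{eq:cost}
KM+O\big(\sqrt{fKMR'}+f(M+R')\big)
\end{equation}
rounds so that the following holds with probability at least $1-\delta$. The normal nodes end in the states of an execution of $\Pi$ in which every node follows $\Pi$ from its announced input until it withdraws, if it ever does. The withdrawn nodes are exactly those that attempted to deviate from $\Pi$.
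\end{theorem}

\begin{proof}
Execute $\Pi$ in blocks of at most $L$ iterations, saving the states at the start of each block. After a block, apply Theorem~\ref{thm:detect} to its checks, with error $\delta/(K+f)$. If the output is empty, keep the block. Otherwise restore the saved states, declare the output nodes withdrawn, and repeat the block.

Suppose that all detections are correct. By checkability and induction, every node not yet withdrawn follows $\Pi$ in all kept blocks, and each detection returns exactly the nodes that deviated in the current block. Every repetition removes a malicious node. Hence there are at most $\lceil K/L\rceil+f\le K+f$ detections, which proves the probability bound. The number of rounds is at most
\[
(K/L+f+1)(LM+R').
\]
Taking $L=\lceil\sqrt{KR'/(fM)}\,\rceil$ gives \eqref{eq:cost}.
\end{proof}

If $q$ grows polynomially in $K$ and the other parameters are fixed, \eqref{eq:cost} is $(1+o(1))KM$. Here $KM$ is the running time of the checkable algorithm without attacks. It includes the copies in Example~\ref{ex:info}, while Example~\ref{ex:sum} needs none.

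Suppose that an algorithm needs $K_0$ iterations and restarts after each withdrawal. With $K=(f+1)K_0$, the final result is its attack-free output on the connected graph of the nodes that never violated it. For an averaging iteration, this is the recovery sought in \cite{source}, up to the truncation and rounding errors of that iteration.

\subsection{Necessary Graph Condition}

In a complete graph, every public value is known to all normal nodes, and both problems are trivial. For all other graphs, our condition cannot be weakened. For computing functions of the initial values, this obstruction is classical \cite{dolev,sundaram}. The Appendix gives the argument in a form that also covers detection and randomization.

\begin{proposition}\label{prop:nec}
Suppose that $\G$ is neither complete nor $(2f+1)$-connected. Under Assumption~\ref{as:adv}, no algorithm guarantees success with probability greater than $1/2$ for the averaging task of Corollary~\ref{cor:avg} with $X\ge2$, or for the detection problem. This holds even with known topology and unlimited resources.
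\end{proposition}

\subsection{Directed Networks}\label{sec:dir}

In a directed graph, let $\Nb_i^-$ and $\Nb_i^+$ consist of $i$ and its in- and out-neighbors, respectively. Connectivity now means strong connectivity. A value is public at $i$ if the normal nodes of $\Nb_i^+$ know it. The sum in \eqref{eq:check} is over $\Nb_j^-$, and the paths in Definition~\ref{def:path} lead from $\Nb_i^+$ to $\Nb_v^-$.

\begin{corollary}\label{cor:dir}
If all nodes know the topology, the correctness claims and round bounds of Theorems~\ref{thm:sum}--\ref{thm:recover} and Corollary~\ref{cor:avg} hold in every $(2f+1)$-connected directed graph. If each node $i$ knows only the in-neighbors of the nodes in $\Nb_i^-$, they hold after a single setup of $\nb^2TD$ rounds.
\end{corollary}

The proof is in the Appendix. In this case, we make no claim about local storage or computation.

\subsection{Discussions and Comparisons with Related Works}

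Compared with \cite{source}, we remove the density condition, cover general algorithms, and inform every normal node of every violator. On the other hand, the algorithm of \cite{source} is deterministic, works with real values, detects within a few steps, and does not assume that receivers can identify senders. It also allows $f$ adversaries in every neighborhood. Our dimension count needs a bound on their total number.

Several of our tools are borrowed. Reports by the neighbors of a node on its broadcasts are used to identify faults in \cite{naqvi}, where they are flooded through the network. The algebraic watchdog \cite{kim} monitors coded transmissions by overhearing, and PeerReview \cite{peer} audits general protocols using digital signatures. Removing a culprit and retrying is the player elimination technique of \cite{hirt}. The bisection in Lemma~\ref{lem:locate} is in the spirit of refereed delegation \cite{canetti}.

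The closest work on small messages concerns adversarial edges. Hitron and Parter \cite{hitron} broadcast in unknown $(2f+1)$-edge-connected graphs, with a round bound exponential in $f$. Fischer and Parter \cite{fischer} let sent and received messages cancel in a linear sketch and recover the few mismatches, and they also use rewinding. Algorithm~2 adapts their sketching idea. They aggregate sketches over a packing of spanning trees, most of which avoid the corrupted edges, and they pay an overhead for each simulated round. A malicious node, however, belongs to every spanning tree and can falsify its own contribution to a sketch. Theorem~\ref{thm:sum} removes both obstacles at connectivity exactly $2f+1$, without a precomputed structure.

\section{Example}

Consider the hypercube with $n=2^d$ nodes, $d\ge3$. Nodes at distance two have only two common neighbors, so the condition for fully distributed detection in \cite{source} fails already for $f=1$. Adjacent nodes have no common neighbor, so the condition for the sharing detection of \cite{source} fails for $f\ge2$.

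Any two nodes of the hypercube are joined by $d$ internally disjoint paths of at most $d+2$ hops \cite{saad}. Our results therefore apply with $\Lambda=d+2$ and $f=\lfloor(d-1)/2\rfloor$. By Proposition~\ref{prop:nec}, no larger $f$ is possible. If $\nb$, $X$, $P$, and $1/\delta$ are polynomial in $n$, exact averaging and exact detection take $(\log n)^{O(1)}$ rounds with messages of $O(\log n)$ bits.

\section{Conclusion}

Under the $f$-total malicious model, detection of colluding neighbors does not require a locally dense graph. In undirected networks, two-hop knowledge and randomization suffice at the optimal connectivity $2f+1$. The number of rounds is polynomial in $f$, the path bound, and the message length, and the relative cost of recovery vanishes over long executions.

It remains open whether summation admits a deterministic algorithm with comparable bounds, and whether the setup in directed networks can be avoided. The exponents would also have to be reduced for practical use.

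\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:nec}}

\begin{proof}
If $\G$ is disconnected, a node learns nothing about the values or violations in another component. Otherwise, $\G$ has a nonempty minimal separating set $\mathcal{C}$ with at most $2f$ nodes. Let $\mathcal{W}$ be a component of $\G-\mathcal{C}$, and let $v$ lie in another one. By minimality, every node of $\mathcal{C}$ has a neighbor in $\mathcal{W}$. Partition $\mathcal{C}$ into sets $\mathcal{C}_0$ and $\mathcal{C}_1$ of size at most $f$.

Run the algorithm in an auxiliary system with two copies $\mathcal{W}_0$ and $\mathcal{W}_1$ of $\mathcal{W}$. Both copies hear their neighbors in $\mathcal{C}$, but the nodes of $\mathcal{C}_\theta$ hear $\mathcal{W}_\theta$ and not the other copy. The nodes of $\mathcal{W}_1$ have input $2$, and all others have input $1$.

For $\theta\in\{0,1\}$, this system describes an execution on $\G$ in which $\mathcal{W}$ acts as $\mathcal{W}_\theta$, while the nodes of $\mathcal{C}_{1-\theta}$ are malicious and simulate the other copy. Node $v$ is normal in both executions, and its output has the same distribution in both.

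The average is $1$ for $\theta=0$ and exceeds $1$ for $\theta=1$. For detection, let the nodes first broadcast their inputs and then copy those of their neighbors, with the checks of Example~\ref{ex:info}. The set of violators is then $\mathcal{C}_{1-\theta}$, and $\mathcal{C}_0\ne\mathcal{C}_1$. In each problem, the two executions require different outputs. In one of them, $v$ is correct with probability at most $1/2$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:dir}}

\begin{proof}
Lemma~\ref{lem:flood} and the reading procedure hold unchanged for floods along the directed edges, with sources in $\Nb_i^+$ and vectors collected from $\Nb_v^-$.

Only the flood in Step 1 of Algorithm~1 would have to travel against the edges. We replace it by a local computation. Apply Lemma~\ref{lem:flood}(b) to the reversed graph, with sources $\Nb_\ell^-$ and with $\B$ in the role of $\A$. Since $q>\nb D\Lambda$, some outcome of the attack-free flood on the reversal of $\G-\B$ has the property that, for every $i$, the labels owned by $\Nb_i^+\setminus\B$ span $\F^D$. All nodes select the first such outcome in a fixed order. Once $g$ is announced, they also compute all top lists by a fixed rule.

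The list of a slot owned by $j$ now refers to owners in $\Nb_j^+$. Hence masses travel along the edges, and the leader hears all source slots. In \eqref{eq:test}, use the underlying undirected graph. The proofs of Lemmas~\ref{lem:sound}--\ref{lem:locate} then apply as written. In \eqref{eq:syn}, the inner sum is over $j\in\Nb_v^+$, and the remaining proofs are unchanged.

Under the weaker knowledge assumption, the statement $(j,i)\in\mathcal{E}$ is public at $i$. Reading these $\nb^2$ bits gives the graph to all normal nodes. The additional error probability is at most $\nb^3D\Lambda/q$, which is absorbed by increasing $c$.
\end{proof}

\end{document}
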